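\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Exp}{\mathrm{Exp}}

\title{Non-convex Learning with an Optimization Oracle:\\ A Proof without Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agarwal, Gonen and Hazan proved that Follow-the-Perturbed-Leader with exponential noise learns arbitrary Lipschitz losses on a bounded subset of $\R^d$ with polynomially many calls to an offline optimization oracle. We give a short proof of their theorem. Earlier proofs apply the be-the-leader lemma and then compare consecutive leaders. Ours skips both stages: it charges the learner's loss directly to the optimal value of the perturbed problem, and then uses memorylessness once. It gives regret $O(d^{3/2}\sqrt{T})$ for the original algorithm, against adaptive adversaries and under any tie-breaking rule.
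\end{abstract}

\section{Introduction}
An online learner has to compete with the best fixed decision even when its losses are chosen by an adversary. For non-convex losses, finding that decision in hindsight is already hard. It is therefore natural to give the learner an offline optimizer and ask how much difficulty is left.

For prediction with expert advice, Hazan and Koren \cite{HK} showed that an exponential gap between online and statistical learning remains. Agarwal, Gonen and Hazan \cite{AGH} showed that the gap closes if the optimizer also accepts a linear perturbation of its objective. In that model, Follow-the-Perturbed-Leader (FTPL) needs only polynomially many rounds and oracle calls.

In this paper we reprove their theorem by a more direct argument. It follows a single number, the expected optimal value of the perturbed problem, and never asks how the minimizer moves from one round to the next. It relies on no outside result.

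\subsection{Setting and Main Result}
\subsubsection{Basic definitions and assumptions}
The decision set $\W\subseteq\R^d$ is nonempty and has $\ell_\infty$-diameter at most $D$. Every loss $\ell:\W\to\R$ satisfies $|\ell(w)-\ell(v)|\le G\|w-v\|_1$. As in \cite{AGH}, the constants $G,D>0$ are polynomial in $d$, and nothing is assumed to be convex.

In round $t$ the learner picks $w_t\in\W$, and the adversary simultaneously picks a loss $\ell_t$, which is then revealed. Both choices may depend on all earlier rounds. We write
\[
L_t=\sum_{i\le t}\ell_i\quad(\text{so } L_0=0),\qquad
\Reg_T=\sum_{t=1}^T\ell_t(w_t)-\inf_{v\in\W}L_T(v).
\]

\subsubsection{The offline oracle model}
Given losses $\ell_1,\dots,\ell_t$ and a vector $\sigma\in\R^d$, the \emph{offline oracle} returns a minimizer of $L_t(w)-\sigma^\top w$ over $\W$. The model presumes that a minimizer exists. Ties may be broken in any measurable way. A \emph{value oracle}, which evaluates a loss at a point, is also available. The \emph{oracle complexity} of a learner is the number of rounds plus the number of oracle calls it needs to make $\E[\Reg_T]/T$ at most $\epsilon$.

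\subsubsection{Main result}
Algorithm \ref{alg:main} below is the algorithm of \cite{AGH}, unchanged. We prove their main theorem in the following explicit form.

\begin{theorem}\label{thm:main}
For every $\eta>0$ and every adversary, Algorithm \ref{alg:main} satisfies
\[
\E[\Reg_T]\le \frac{dD}{\eta}+2\eta d^2G^2DT .
\]
For $\eta=1/(G\sqrt{2dT})$ the right-hand side equals $GD\sqrt{8d^3T}$. Hence the oracle complexity is at most $2\lceil 8d^3G^2D^2/\epsilon^2\rceil=\mathrm{poly}(d,1/\epsilon)$.
\end{theorem}

The analysis in \cite{AGH} gives regret $\mathrm{poly}(d)\,T^{2/3}$, and $O(\sqrt T)$ when $d=1$. The better rate in Theorem \ref{thm:main} is due, up to constants, to Suggala and Netrapalli \cite{SN}. Our contribution is the proof.

\subsection{Related Work}

\paragraph{Follow-the-perturbed-leader.}
The method goes back to Hannan \cite{Hannan} and to Kalai and Vempala \cite{KV}. The observation that a small shift barely changes the law of the noise (Lemma \ref{lem:exp}) is from \cite{KV}. For linear losses, Abernethy, Lee, Sinha and Tewari \cite{ALST} analyze FTPL with the expected perturbed optimum as a potential. We use the same potential.

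\paragraph{Non-convex losses with exponential noise.}
Both \cite{AGH} and \cite{SN} reduce to an oblivious adversary, apply the be-the-leader lemma, and bound $\E\|w_t-w_{t+1}\|_1$. For the last step they show that the minimizers are approximately monotone in each coordinate of the noise. This requires a margin parameter in \cite{AGH}, and a case analysis followed by a self-bounding inequality in \cite{SN}. Recent work on curvature-adaptive FTPL \cite{CPT} imports the estimate of \cite{SN}. We take from \cite{AGH} the idea of shifting one coordinate at a time, and from \cite{SN} a shift length of order $dG$.

\paragraph{Non-convex losses with Gaussian noise.}
The simplest earlier proof that we know of, and the closest to ours, is in the revised arXiv text of Hazan's book \cite[Algorithm 40]{Book}. It treats a variant of the algorithm with Gaussian noise. It uses the perturbed optimum to compare the effect of one more loss with that of a larger variance, so the idea of paying for a loss with extra symmetric noise is already there. That proof still goes through the be-the-leader lemma. It fixes the losses in advance, introduces auxiliary leaders with a tie-breaking rule, and uses a convexity argument for a shifted Gaussian absolute moment. Inequality \eqref{eq:key} below removes the need for these steps. It also does not depend on the law of the noise, so it applies to the original algorithm as well as to the Gaussian one (Section \ref{sec:variants}).

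\paragraph{Contraction inequalities.}
Testing an optimum at two points, in order to replace a Lipschitz function by a random linear one, is also the device behind the contraction inequalities of Ledoux and Talagrand \cite{LT} and Maurer \cite{Maurer}. We use the device but not those results.

\subsection{Overview and Techniques}
\subsubsection{Where the usual route spends its effort}
Let $M_t(\sigma)$ be the optimal value of $L_t(w)-\sigma^\top w$. The be-the-leader lemma rests on the fact that the \emph{next} leader, which has already seen $\ell_t$, has loss at most $M_t(\sigma)-M_{t-1}(\sigma)$. These differences telescope. But the learner plays the \emph{current} leader, and most of the work goes into comparing the two.

\subsubsection{Charging the current leader directly}
We show that the loss of the current leader is at most
\[
M_t(\sigma)-\E_\xi M_{t-1}(\sigma+\xi),
\]
where $\xi$ is a step of length $2dG$ along a random coordinate, with a random sign. The reason is that an optimizer who sees $\xi$ can choose between the leader $w$ and any rival $v$. On average this choice is worth $G\|w-v\|_1$, which covers whatever $v$ can gain on $w$ in one round. It then remains to remove $\xi$. This costs a second difference of $M_{t-1}$, whose expectation is small by memorylessness.

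\section{Preliminaries}

\subsection{The perturbed optimum}
Translating $\W$ together with the losses changes the oracle's objective by a term that does not depend on $w$. So we may assume that $\W\subseteq[0,D]^d$. For $\sigma\in\R^d$ and $0\le t\le T$, define
\[
M_t(\sigma)=\inf_{v\in\W}\{L_t(v)-\sigma^\top v\},\qquad
m_t=\E_{\sigma\sim\Exp(\eta)^d}\,M_t(\sigma).
\]
Since $\W$ is bounded and $L_t$ is Lipschitz, $M_t$ is finite and Lipschitz. The number $m_t$ depends only on $\ell_1,\dots,\ell_t$.

\subsection{The exponential distribution}
The law $\Exp(\eta)$ has density $\eta e^{-\eta x}$ on $[0,\infty)$ and mean $1/\eta$. We write $e_1,\dots,e_d$ for the standard basis of $\R^d$.

\begin{lemma}\label{lem:exp}
Let $\sigma\sim\Exp(\eta)^d$, let $h>0$, and let $g:\R^d\to[0,B]$ be measurable. Then $\E[g(\sigma+he_k)-g(\sigma)]\le\eta hB$ for every $k$.
\end{lemma}
\begin{proof}
The event that the $k$-th coordinate of $\sigma$ is at least $h$ has probability $e^{-\eta h}\ge1-\eta h$. By memorylessness, the law of $\sigma$ given this event is the law of $\sigma+he_k$. Hence
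$\E g(\sigma)\ge(1-\eta h)\,\E g(\sigma+he_k)\ge \E g(\sigma+he_k)-\eta hB$.
\end{proof}

\section{Non-convex FTPL}
We state a bound for a single round, deduce Theorem \ref{thm:main} from it, and then prove the bound.

\begin{algorithm}
\caption{Non-convex FTPL \cite{AGH}}
\label{alg:main}
\begin{algorithmic}
\STATE Parameter: $\eta>0$
\FOR{$t=1$ \TO $T$}
\STATE Sample a fresh vector $\sigma_t\sim\Exp(\eta)^d$
\STATE Call the offline oracle and play $w_t\in\arg\min_{w\in\W}\{L_{t-1}(w)-\sigma_t^\top w\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Main Lemma}

\begin{lemma}\label{lem:key}
In every round $t$,
\[
\E[\ell_t(w_t)\mid\ell_1,\dots,\ell_t]\le m_t-m_{t-1}+2\eta d^2G^2D .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $\sigma\ge0$ and $v\in\W$ we have $0\le\sigma^\top v\le D\|\sigma\|_1$. Thus $m_T\le\inf_v L_T(v)$ and $m_0\ge-dD/\eta$, and so
\[
\Reg_T\le\frac{dD}{\eta}+\sum_{t=1}^T\big(\ell_t(w_t)-m_t+m_{t-1}\big).
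\]
By Lemma \ref{lem:key}, each summand has expectation at most $2\eta d^2G^2D$.\footnote{The summands are bounded by $dGD$ in absolute value, since $\ell_t(w_t)$ and $m_t-m_{t-1}$ both lie between $\inf\ell_t$ and $\sup\ell_t$.} This proves the regret bound. With the stated $\eta$, the expected average regret is at most $\epsilon$ for $T=\lceil8d^3G^2D^2/\epsilon^2\rceil$. Each round makes one call to the offline oracle and none to the value oracle.
\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}
Condition on $\ell_1,\dots,\ell_t$. The vector $\sigma=\sigma_t$ is independent of these losses, so its law is still $\Exp(\eta)^d$. Put $h=2dG$, and let $\E_\xi$ denote the average over the $2d$ vectors $\xi=\pm he_k$. Since $\max\{a,b\}+\max\{-a,-b\}=|a-b|$, all $w,v\in\W$ satisfy
\begin{equation}\label{eq:xi}
\E_\xi\max\{\xi^\top w,\xi^\top v\}=\frac{h}{2d}\|w-v\|_1\ge\ell_t(w)-\ell_t(v).
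\end{equation}

\paragraph{Step 1: charging the loss.}
Let $f(u)=L_{t-1}(u)-\sigma^\top u$ and take any $v\in\W$. Both $w_t$ and $v$ are candidates in $M_{t-1}(\sigma+\xi)=\inf_u\{f(u)-\xi^\top u\}$, and $f(w_t)\le f(v)$. Therefore
\begin{equation}\label{eq:two}
M_{t-1}(\sigma+\xi)\le f(v)-\max\{\xi^\top w_t,\xi^\top v\}.
\end{equation}
Averaging over $\xi$ and using \eqref{eq:xi} gives $\ell_t(w_t)+\E_\xi M_{t-1}(\sigma+\xi)\le f(v)+\ell_t(v)$. The infimum of the right-hand side over $v$ is $M_t(\sigma)$, so
\begin{equation}\label{eq:key}
\ell_t(w_t)\le M_t(\sigma)-\E_\xi M_{t-1}(\sigma+\xi).
\end{equation}

\paragraph{Step 2: removing $\xi$.}
Let $g_k(\sigma)=M_{t-1}(\sigma-he_k)-M_{t-1}(\sigma)$. The two objectives here differ by $he_k^\top u\in[0,hD]$, so $g_k$ takes values in $[0,hD]$. Expanding the definitions,
\[
M_{t-1}(\sigma)-\E_\xi M_{t-1}(\sigma+\xi)=\frac1{2d}\sum_{k=1}^d\big(g_k(\sigma+he_k)-g_k(\sigma)\big).
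\]
By Lemma \ref{lem:exp}, this has expectation at most $\eta h^2D/2=2\eta d^2G^2D$. Taking expectations in \eqref{eq:key} proves the lemma. \qed

\subsection{Variants}\label{sec:variants}
The proof of Theorem \ref{thm:main} is complete. The following remarks show that the same lines also yield other conclusions of the earlier analyses.

\paragraph{Approximate oracles.}
Suppose that the oracle only guarantees $f(w_t)\le\inf f+\alpha+\beta\|\sigma\|_1$. Then the right-hand sides of \eqref{eq:two} and \eqref{eq:key} grow by $\alpha+\beta\|\sigma\|_1$, and Step 2 is unchanged. The regret bound grows by $T(\alpha+\beta d/\eta)$, which recovers \cite[Theorem 1]{SN}.

\paragraph{Gaussian noise.}
In this paragraph let $G$ and $D$ refer to the Euclidean norm, and translate so that $0\in\W$. For $\xi\sim N(0,2\pi G^2I)$ we have
\[
\E_\xi\max\{\xi^\top w,\xi^\top v\}=\tfrac12\E_\xi|\xi^\top(w-v)|=G\|w-v\|_2,
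\]
so Step 1 holds verbatim. Let the noise be $\sigma=sz$ with $z\sim N(0,I)$, as in \cite{Book}, and define $m_t$ with this law. Then $\sigma+\xi$ has the law of $rz$, where $r=\sqrt{s^2+2\pi G^2}\le s+\pi G^2/s$. Since $M_{t-1}$ is $D$-Lipschitz, removing $\xi$ costs at most $(r-s)D\sqrt d$. Also $m_T\le\inf L_T$, because $\E\sigma=0$, and $m_0\ge-sD\sqrt d$. The expected regret is therefore at most $D\sqrt d\,(s+\pi G^2T/s)$, which is $2GD\sqrt{\pi dT}$ for $s=G\sqrt{\pi T}$.

If one instead draws $\sigma_t\sim N(0,2\pi G^2(T-t)I)$, in the manner of random playout \cite{RSS}, then $\sigma_t+\xi$ has the law of $\sigma_{t-1}$. In that case \eqref{eq:key} telescopes in expectation by itself, and Step 1 alone gives the bound $GD\sqrt{2\pi dT}$.

\paragraph{Stability.}
The distance between consecutive leaders has other uses, for example in private optimization \cite{NRVW}. To bound it, return to the original setting, take $h=4dG$, and let $v$ minimize $f+\ell_t$. Then $f(v)\le f(w_t)+G\|w_t-v\|_1$ and $f(w_t)=M_{t-1}(\sigma)$. Averaging \eqref{eq:two} and using the equality in \eqref{eq:xi} gives
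\[
G\|w_t-v\|_1\le M_{t-1}(\sigma)-\E_\xi M_{t-1}(\sigma+\xi).
\]
By Step 2 the right-hand side has expectation at most $\eta h^2D/2$, so $\E\|w_t-v\|_1\le8\eta d^2GD$.

\section{Implications to Non-convex Games}
The application to zero-sum games in \cite{AGH}, which includes GANs, follows by the standard self-play argument \cite{FS}. Let $\mathcal X,\mathcal Y\subseteq\R^d$ be compact with $\ell_\infty$-diameter at most $D$. Let $F:\mathcal X\times\mathcal Y\to\R$ be $G$-Lipschitz in each argument for the $\ell_1$-norm. Two players run Algorithm \ref{alg:main} with independent noise, the first on the losses $F(\cdot,y_t)$ and the second on the losses $-F(x_t,\cdot)$.

\begin{corollary}
Take $T=\lceil8d^3G^2D^2/\epsilon^2\rceil$ and $\eta=1/(G\sqrt{2dT})$. Let $(\hat x,\hat y)=(x_j,y_j)$ for an independent, uniformly random round $j$. Then for all $x\in\mathcal X$ and $y\in\mathcal Y$,
\[
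\E F(\hat x,y)-\epsilon\le\E F(\hat x,\hat y)\le\E F(x,\hat y)+\epsilon .
\]
\end{corollary}
\begin{proof}
Each player's noise in round $t$ is independent of the opponent's first $t$ moves, so Theorem \ref{thm:main} applies to both players. For the first player it gives
\[
\E[F(\hat x,\hat y)-F(x,\hat y)]=\frac1T\,\E\sum_{t=1}^T\big(F(x_t,y_t)-F(x,y_t)\big)\le\epsilon .
\]
The second player's regret bound gives the other inequality in the same way.
\end{proof}

\section{Discussion}
The proof separates the two assumptions of the theorem. The Lipschitz condition is used in Step 1, which holds for every value of the noise. The law of the noise is used in Step 2, which needs only that $M_{t-1}$ has bounded slopes, and in the bounds on $m_0$ and $m_T$. To analyze another perturbation, it is therefore enough to bound its size and the effect of adding $\xi$ on the expected optimum.

\end{document}
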